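\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
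\newcommand{\ind}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Spin reversal removes the only bottleneck:\\
group averaging for Ising models with one large eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lazy single-site Metropolis dynamics $P$ for a zero-field Ising model on $\{-1,+1\}^d$ whose interaction matrix is a rank-one spike, of arbitrary size and direction, plus a signed matrix of operator norm below a universal constant. We prove that $P$ has at most one slow mode, and that averaging over global spin reversal removes it. With $G$ the Gibbs kernel of the orbits $\{x,-x\}$, both $GPG$ and $(P+G)/2$ have spectral gap at least of order $d^{-3/2}$, uniformly in the spike. This order is attained at the critical point. It improves to $d^{-1}$ in the ordered phase, where the gap of $P$ can be exponentially small. The result extends to ferromagnets under a one-sided expansion condition. For dense interactions of either sign it holds whenever the second eigenvalue is below one, and this threshold is sharp. The main step is an inequality of Griffiths--Hurst--Sherman type that needs no ferromagnetism: for a weak interaction of arbitrary signs, the log-partition function is concave in the square of the field strength along every direction.
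\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Averaging a Markov chain over a symmetry can only remove bottlenecks which that symmetry creates. We show that, for Ising models with one large eigenvalue, there are no other bottlenecks. The eigenvector may be localised or spread out, the couplings may have either sign, and the model may be below, at or above its critical point.

Updates along orbits were introduced by Niepert \cite{Niepert}, and the averaged kernels used here by Choi and Wang \cite{ChoiWang}. Choi \cite{Choi} proved that they turn torpid into rapid mixing for a weakly interacting Ising star. For the Curie--Weiss model the analogous statement concerns censored dynamics \cite{LLP,DLP}. These two models are the extreme cases of a rank-one interaction: the eigenvector is concentrated on a hub in the first and is flat in the second.

When the spectrum lies in an interval of length less than one, no averaging is needed \cite{BB,EKZ,CE}. With a bounded number of outlying eigenvalues one can still sample by other algorithms \cite{KLR}, and the local dynamics has a gap once polynomially many of its eigenvalues are discarded \cite{KLV}. Deep in the ordered phase, rapid mixing within a phase is known from biased initial states \cite{GS,PS}. The closest work is that of Bandeira, Chen and R\"odder \cite{BCR}. They reduce the averaged gap to a Poincar\'e inequality for a noisy observation of the spike, give sufficient conditions on the free energy of the residual model, and treat the Curie--Weiss model and a tempered posterior for $\mathbb Z_2$ synchronisation. We use a weighted form of their reduction. Our contribution is to prove that the residual free energy always has the required shape, so that only hypotheses on the matrix remain.

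Let $d\ge3$ and $\X=\{-1,+1\}^d$. For a symmetric matrix $J$ and $h\in\RR^d$, put
\[
 \pi_{J,h}(x)=\frac{\exp(\frac12x^\top Jx+h\cdot x)}{Z_J(h)},\qquad \pi=\pi_{J,0}.
\]
The inverse temperature is absorbed in $J$, and the diagonal of $J$ does not affect the measure. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $|\cdot|$ is the Euclidean norm. We assume that, up to its diagonal,
\begin{equation}\label{eq:model}
 J=aa^\top+K-N,\qquad 0\preceq K\preceq(1-\delta)I,\qquad N\succeq0,\quad\tr N\le M,
\end{equation}
where $a\in\RR^d$ is arbitrary, and we write
\[
 \kappa:=\max_iK_{ii}.
\]
Adding a multiple of the identity shows that every signed matrix of small operator norm is an admissible $K$ with small $\kappa$. The term $N$ allows for negative outliers.

Let $x^{(i)}$ be $x$ with the $i$th spin flipped. The lazy Metropolis kernel has off-diagonal entries
\[
 P(x,x^{(i)})=\frac1{2d}\min\Bigl\{1,\frac{\pi(x^{(i)})}{\pi(x)}\Bigr\},
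\]
and no others. The kernel $G$ moves from $x$ to a uniform point of $\{x,-x\}$. For a reversible kernel $T$ we set $\gap(T)=1-\lambda_2(T)$, and $\tmix(T,\varepsilon)$ denotes its worst-case total-variation mixing time. Our bounds are expressed through
\begin{equation}\label{eq:tau}
 S:=\sum_x\pi(x)(a\cdot x)^2,\qquad \tau:=1+\min\{S,d/S\}\le1+\sqrt d .
\end{equation}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $\kappa_\delta>0$ such that the following statements hold under \eqref{eq:model} whenever $\kappa\le\kappa_\delta$. The constants $c,C>0$ depend only on $\delta$ and $M$.
\begin{enumerate}
\item If $\max_i|a_i|\le1$, the original dynamics satisfies
\begin{equation}\label{eq:slow}
 \gap(P)\le C\exp\bigl(-c\min\{S,S^2/d\}\bigr).
\end{equation}
\item For every $a\in\RR^d$,
\begin{equation}\label{eq:fast}
 \min\Bigl\{1-\lambda_3(P),\ \gap(GPG),\ \gap\bigl(\tfrac12(P+G)\bigr)\Bigr\}
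 \ge\frac c{d\tau}\ge\frac c{2d^{3/2}}.
\end{equation}
\item For every $a\in\RR^d$, $0<\varepsilon<1/2$ and $T\in\{GPG,\frac12(P+G)\}$,
\begin{equation}\label{eq:mix}
 \tmix(T,\varepsilon)\le Cd\tau\Bigl(\log\frac1\varepsilon+d+\sum_{i<j}|J_{ij}|\Bigr).
\end{equation}
The same bound holds for $P$ itself from any initial law invariant under $x\mapsto-x$, such as the uniform law.
\end{enumerate}
\end{theorem}

In particular, if $\max_i|a_i|\le1$ and $(\sum_i|a_i|)^2\ge(M+4)d$, then $S\ge d$ (see Section \ref{subsec:mixing}), and
\begin{equation}\label{eq:separation}
 \gap(P)\le Ce^{-cd},\qquad \gap(GPG)\ge c/d .
\end{equation}
The next statement gives hypotheses which can be read off from $J$.

\begin{cor}\label{cor:spectral}
There is a universal constant $c_0>0$ such that the three quantities in \eqref{eq:fast} are at least $cd^{-3/2}$, and the third part of Theorem \ref{thm:main} holds with $\sqrt d$ in place of $\tau$, in each of the following cases.
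\begin{enumerate}
\item All eigenvalues of $J$ other than $\lambda_1(J)$ lie in $[-c_0,c_0]$. The constants are universal.
\item $J$ has nonnegative entries, and $\lambda_1(J)\le\Lambda$, $\lambda_2(J)\le c_0/\Lambda$ for some $\Lambda\ge1$. The constants depend only on $\Lambda$.
\item $|J_{ij}|\le\Lambda/d$ for all $i,j$, $\lambda_2(J)\le1-\delta$, and $d\ge d_0(\delta,\Lambda)$. The constants depend only on $\delta$ and $\Lambda$.
\end{enumerate}
\end{cor}

The first case includes the Sherrington--Kirkpatrick model at small inverse temperature with any positive rank-one spike added. It also includes the ferromagnet on any graph whose other adjacency eigenvalues are at most $\lambda$ in modulus, at every inverse temperature up to $c_0/\lambda$. On good expanders of large degree this range extends far beyond the critical point. The second case needs neither regularity nor a bound on the smallest eigenvalue. A star with arbitrary signed hub weights $b\in\RR^{d-1}$ and leaf interactions of small norm is of the form \eqref{eq:model}: take $a=(L,b/L)$ and let $N=bb^\top/L^2$ on the leaves. For large $L$ we have $\tr N\le1$ and $\tau\le2$.

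\begin{prop}\label{prop:sharp}
The following examples show that the exponent $3/2$ and the threshold $\lambda_2(J)=1$ are optimal, and that a condition on $\kappa$ is needed.
\begin{enumerate}
\item For $J=\ind\ind^\top/d$ one has $\gap(GPG)\le Cd^{-3/2}$.
\item For every $b>1$ and infinitely many $d$, there is a ferromagnet with entries at most $2b/d$, $\lambda_2(J)=b$ and $\gap(GPG)\le e^{-cd}$.
\item For all large even $d$ there is $J=aa^\top+K$ with $0\preceq K\preceq\frac34I$ and $\gap(GPG)\le e^{-cd}$.
\end{enumerate}
\end{prop}

The last example has a first-order transition, so a third metastable state survives the averaging. Excluding such states is the main difficulty. For ferromagnets in a nonnegative field one would use the GHS inequality \cite{GHS}, but the bulk $K$ has no sign, even when $J$ is ferromagnetic. A perturbation bound of order $\kappa|h|^2$ on the free energy is not enough either, because near the critical point the effect to be detected is of fourth order in $h$. We prove the following substitute. Let $m(h)$ and $\Sigma(h)$ be the mean and the covariance matrix of $\pi_{K,h}$.

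\begin{theorem}\label{thm:ghs}
For every $\delta\in(0,1)$ there are $\kappa_\delta,c>0$ such that the following holds. Let $0\preceq K\preceq(1-\delta)I$ and $\max_iK_{ii}\le\kappa_\delta$. For $h\in\RR^d$, set $\eta=h+Km(h)$ and $Q=h\cdot m(h)$. Then
\begin{equation}\label{eq:ghs}
 Q-h^\top\Sigma(h)h\ \ge\ c\sum_{i=1}^d\min\{\eta_i^4,|\eta_i|\}\ \ge\ c^2\min\{Q,Q^2/d\}.
\end{equation}
In particular, $t\mapsto\log Z_K(\sqrt t\,h)$ is concave on $[0,\infty)$ for every $h\in\RR^d$.
\end{theorem}

The averaged chains do not need to know the decomposition \eqref{eq:model}. Since $(GPG)^n=P^nG$ for $n\ge1$, the first of them can be implemented by running $P$ and applying one random reversal at the end.

We do not optimise $\kappa_\delta$, and our constants deteriorate doubly exponentially in $M$. The bound \eqref{eq:mix} is not claimed to be optimal. The theorem does not contain the very low temperature results of \cite{Choi,PS}, where a strong local field suppresses a bulk of large norm.

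Section \ref{sec:proofs} proves Theorem \ref{thm:ghs} first. It then converts that inequality into spectral gaps and mixing times, and ends with the corollary and the examples.

\section{Proofs of the main results}\label{sec:proofs}

Constants depend only on $\delta$ in Sections \ref{subsec:field}--\ref{subsec:ghs}, and only on $\delta$ and $M$ in Sections \ref{subsec:negative}--\ref{subsec:mixing}. We write $\sigma=\tanh$. Functions and products of vectors are taken coordinatewise.

\subsection{The auxiliary field and its dynamics}\label{subsec:field}

By continuity we may assume in Sections \ref{subsec:field}--\ref{subsec:ghs} that $K$ is positive definite. For $x\sim\pi_{K,h}$ and an independent standard Gaussian vector $\zeta$, let
\[
 \psi=h+Kx+K^{1/2}\zeta .
\]
This is the Hubbard--Stratonovich field, as in \cite{BB}. Given $\psi$, the spins are independent with means $\sigma(\psi)$. The law $\mu_h$ of $\psi$ has density proportional to
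\[
 \exp\bigl(-\tfrac12(\psi-h)^\top K^{-1}(\psi-h)\bigr)\prod_i\cosh\psi_i .
\]
Thus $\E\sigma(\psi)=m(h)$ and $\E\psi=\eta$.

\begin{lemma}\label{lem:field}
For every $h$,
\[
 \Sigma(h)\preceq\delta^{-1}I,\qquad |m(h)|^2\le\delta^{-1}h\cdot m(h),\qquad
 \E(\psi_i-\eta_i)^4\le C\kappa^2 .
\]
\end{lemma}

\begin{proof}
The Hessian of the negative log-density of $\mu_h$ is at least $K^{-1}-I\succeq\frac\delta{1-\delta}I$. The Brascamp--Lieb inequality \cite{BL} gives $\Cov(\sigma(\psi))\preceq\frac{1-\delta}\delta I$. Since $\Sigma(h)=\E\diag\sigma'(\psi)+\Cov(\sigma(\psi))$, the first bound follows. The second follows from $m(h)=(\int_0^1\Sigma(th)\,dt)h$.

The first bound holds for all fields, so $b\cdot(x-m(h))$ is sub-Gaussian with variance proxy $|b|^2/\delta$ for every $b\in\RR^d$. The $i$th row of $K$ has squared norm $(K^2)_{ii}\le\kappa$. Hence $\psi_i-\eta_i$ is sub-Gaussian with variance proxy $\kappa/\delta+\kappa$.
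\end{proof}

We realise all the laws $\mu_k$, $k\in\RR^d$, with the same noise. Let $B$ be a two-sided Brownian motion in $\RR^d$, and let $\xi_s=\sqrt2K^{1/2}\int_{-\infty}^se^{-(s-s')}dB_{s'}$. Consider
\begin{equation}\label{eq:path}
 \psi^k_s=k+\xi_s+K\int_0^\infty e^{-s'}\sigma(\psi^k_{s-s'})\,ds',\qquad s\in\RR .
\end{equation}
As an equation for the bounded continuous path $\psi^k-\xi$, this is a contraction with ratio $1-\delta$ in the supremum norm. Its unique solution is therefore adapted and stationary. By the implicit function theorem it is differentiable, with bounded derivative, in $k$ and under bounded continuous perturbations of $\xi$. It solves
\[
 d\psi_s=(k-\psi_s+K\sigma(\psi_s))\,ds+\sqrt2K^{1/2}dB_s,
\]
which is the Langevin equation for $\mu_k$ with mobility $K$. Hence $\psi^k_0\sim\mu_k$, and the law of the path $\psi^k$ is invariant under time reversal. By \eqref{eq:path}, each of the paths $\xi$ and $\psi^k$ determines the other.

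Fix $h$, and let $\Omega$ be the path space of $\xi$. It carries three kinds of measure-preserving maps: the time shifts $\theta_s$; the sign change $\varsigma:\xi\mapsto-\xi$; and the involution $\iota$ which reverses time in the path $\psi^h$. They satisfy $\varsigma\theta_s=\theta_s\varsigma$ and $\iota\theta_s=\theta_{-s}\iota$.

For random vectors on $\Omega$ write $\langle f,f'\rangle=\E[f\cdot f']$ and $\|f\|_\alpha=(\E\sum_i|f_i|^\alpha)^{1/\alpha}$. Define an operator and its adjoint by
\[
 \cK f=K\int_0^\infty e^{-s}f\circ\theta_{-s}\,ds,\qquad
 \cK^*f=K\int_0^\infty e^{-s}f\circ\theta_s\,ds .
\]
Both have norm at most $1-\delta$ for $\|\cdot\|_2$, and both commute with composition by $\varsigma$. Moreover
\begin{equation}\label{eq:reverse}
 (\cK f)\circ\iota=\cK^*(f\circ\iota).
\end{equation}

In the spirit of the duplicate variables of \cite{Lebowitz}, put $\psi^\pm=\psi^{\pm h}_0$ and
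\begin{gather*}
 u=\tfrac12(\psi^+-\psi^-),\qquad z=\tfrac12(\psi^++\psi^-),\qquad
 v=\tfrac12\bigl(\sigma(z+u)-\sigma(z-u)\bigr),\\
 p=\tfrac12\bigl(\sigma'(z+u)+\sigma'(z-u)\bigr),\qquad
 q=\tfrac12\bigl(\sigma'(z+u)-\sigma'(z-u)\bigr),\qquad r=v-pu .
\end{gather*}
Then
\begin{equation}\label{eq:u}
 u=h+\cK v,\qquad \E v=m(h),\qquad \E u=\eta .
\end{equation}
Since $\psi^\pm\circ\varsigma=-\psi^\mp$, composition with $\varsigma$ fixes $u$ and $p$ and changes the signs of $z$ and $q$. Finally, set
\[
 \Delta=u-\eta,\qquad g=\sigma(\eta)-\eta\sigma'(\eta),\qquad\rho(t)=\min\{|t|,1\},
\]
\[
 \cA=\sum_i\min\{\eta_i^4,|\eta_i|\},\qquad \cB=\sum_i\rho(\eta_i)^4\le\cA .
\]
The vector $g$ is the value of $r$ at $(z,u)=(0,\eta)$. Elementary calculus and Lemma \ref{lem:field} give
\begin{equation}\label{eq:basic}
 \eta\cdot g\ge c\cA,\qquad |g|\le C\cB^{1/2},\qquad \E z_i^4+\E\Delta_i^4\le C\kappa^2 .
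\end{equation}

\subsection{Fluctuation estimates}\label{subsec:fluct}

The last bound in \eqref{eq:basic} does not decrease with $h$. The next lemma shows that the fluctuations of $u$ are small relative to $\eta$ in the fourth-power norm. This matters because $K$ need not be bounded on $\ell^4$ uniformly in $d$.

\begin{lemma}\label{lem:fourth}
If $\kappa$ is small enough in terms of $\delta$, then $\|q\|_4\le C\cB^{1/4}$ and $\|\Delta\|_4\le C\sqrt\kappa\,\cB^{1/4}$.
\end{lemma}

\begin{proof}
We use the Gaussian inequality $\E(F-\E F)^4\le C\,\E\|\nabla F\|^4$ \cite{Pisier}. Here $F$ is a functional of $B$ which is Lipschitz and differentiable in Cameron--Martin directions, and $\nabla F\in L^2(\RR;\RR^d)$ is its gradient.

Perturb $dB_s$ by $b_s\,ds$, where $b\in L^2(\RR;\RR^d)$, and denote the resulting derivative by $\partial$. A subscript $s$ denotes composition with $\theta_s$. Convolution with $e^{-s}\ind_{\{s>0\}}$ is a contraction of $L^2(\RR)$. Differentiating \eqref{eq:path} therefore gives, for every realisation,
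\begin{equation}\label{eq:dz}
 \|\partial\psi^{\pm h}\|_{L^2(\RR)}\le\frac{\sqrt2}\delta\|b\|_{L^2(\RR)} .
\end{equation}
The same bound holds for $\partial z$. Subtracting the two differentiated equations, we see that the bounded path $\partial u$ solves
\[
 \frac d{ds}\partial u_s=-\partial u_s+K(p_s\,\partial u_s)+K(q_s\,\partial z_s).
\]
Let $Y(s)$ be the propagator from time $-s$ to time $0$ of the linear equation with coefficient matrix $K^{1/2}\diag(p)K^{1/2}-I$. Since $0\le p_i\le1$, we have $\|Y(s)\|\le e^{-\delta s}$. Thus
\[
 \partial u_0=\int_0^\infty\Gamma(s)(q_{-s}\,\partial z_{-s})\,ds,\qquad \Gamma(s)=K^{1/2}Y(s)K^{1/2}.
\]
Every row and every column of $\Gamma(s)$ has squared norm at most $\kappa e^{-2\delta s}$. By \eqref{eq:dz}, the $i$th coordinate of $u$ satisfies
\[
 \|\nabla u_i\|^2\le\frac2{\delta^2}\int_0^\infty\sum_j\Gamma_{ij}(s)^2(q_{-s})_j^2\,ds .
\]
Apply Cauchy--Schwarz with the row bound, and then sum over $i$ with the column bound. This gives
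\[
 \sum_i\|\nabla u_i\|^4
 \le C\kappa\int_0^\infty\sum_{i,j}\Gamma_{ij}(s)^2(q_{-s})_j^4\,ds
 \le C\kappa^2\int_0^\infty e^{-2\delta s}\sum_j(q_{-s})_j^4\,ds .
\]
By stationarity and the Gaussian inequality, $\|\Delta\|_4\le C\sqrt\kappa\|q\|_4$. On the other hand, $|q_i|\le C\rho(u_i)$, so $\|q\|_4\le C(\cB^{1/4}+\|\Delta\|_4)$. For small $\kappa$ the two inequalities imply the lemma.
\end{proof}

\begin{lemma}\label{lem:errors}
For $\kappa$ as in Lemma \ref{lem:fourth},
\begin{align}
 \|r-g\|_2+\|q\eta\|_2&\le C\sqrt\kappa\,\cB^{1/2},\label{eq:err2}\\
 \|r-g\|_{4/3}&\le C\sqrt\kappa\,\cB^{3/4},\label{eq:err43}\\
 |\langle\eta,r-g\rangle|&\le C\sqrt\kappa\,\cA.\label{eq:err1}
\end{align}
\end{lemma}

\begin{proof}
We first work at a single coordinate and regard $q$ and $r$ as functions of $(z,u)\in\RR^2$. The function $q$ is bounded, has bounded derivatives, and vanishes on both axes. Hence $|q|\le C\rho(u)\rho(z)$. Also $r(z,0)=0$ and
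\[
 \partial_ur=-\tfrac u2\bigl(\sigma''(z+u)-\sigma''(z-u)\bigr),
\]
so $|\partial_ur|\le C|u|\rho(u)$ and $|\partial_z\partial_ur|\le Cu^2$. Passing from $(0,\eta)$ to $(z,\eta)$ and then to $(z,u)$, we obtain, for $|\eta|\le1$,
\begin{equation}\label{eq:small}
 |r-g|\le C\bigl(|z||\eta|^3+\eta^2|\Delta|+\Delta^2\rho(\Delta)\bigr),\qquad
 q^2\eta^2\le C(z^2\eta^4+\eta^2\Delta^2).
\end{equation}
The function $t\sigma'(t)$ is Lipschitz, so $|\eta||\sigma'(t)-\sigma'(\eta)|\le C|t-\eta|$ for all $t$ and $\eta$. Use this at $t=u\pm z$, together with
\[
 r-g=(v-\sigma(\eta))-p\Delta-\eta(p-\sigma'(\eta)).
\]
We obtain, for every $\eta$,
\begin{equation}\label{eq:large}
 |r-g|+|q\eta|\le C(|z|+|\Delta|).
\end{equation}

There are at most $\cB$ coordinates with $|\eta_i|>1$. By \eqref{eq:large} and \eqref{eq:basic}, each contributes at most $C\kappa$ to the squared norms in \eqref{eq:err2}, at most $C\kappa^{2/3}$ to $\|r-g\|_{4/3}^{4/3}$, and at most $C\sqrt\kappa|\eta_i|$ to \eqref{eq:err1}.

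For the coordinates with $|\eta_i|\le1$ use \eqref{eq:small}, \eqref{eq:basic} and H\"older's inequality. Their total contribution to the squared norms in \eqref{eq:err2} is at most
\[
 C\bigl(\kappa\cB+\cB^{1/2}\|\Delta\|_4^2+\|\Delta\|_4^4\bigr),
\]
and their total contribution to $\|r-g\|_{4/3}^{4/3}$ is at most
\[
 C\bigl(\kappa^{2/3}\cB+\cB^{2/3}\|\Delta\|_4^{4/3}+\|\Delta\|_4^4\bigr).
\]
Lemma \ref{lem:fourth} now gives \eqref{eq:err2} and \eqref{eq:err43}. These coordinates contribute at most $\cB^{1/4}\|r-g\|_{4/3}$ to \eqref{eq:err1}, which completes the proof.
\end{proof}

\subsection{A GHS inequality for signed interactions}\label{subsec:ghs}

We express the left side of \eqref{eq:ghs} through the linear response of \eqref{eq:path}, as in the Helffer--Sj\"ostrand representation \cite{HS}. The key observation is that the time reversal of $u$ almost solves the adjoint response equation.

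\begin{proof}[Proof of Theorem \ref{thm:ghs}]
\emph{Step 1: an exact identity.} Let $D=\sigma'(\psi^+)=p+q$, and let $\dot\psi$ be the derivative of $\psi_0^{th}$ at $t=1$. Then $\dot\psi=h+\cK(D\dot\psi)$ and $\E[D\dot\psi]=\Sigma(h)h$. Put
\[
 y=v-D\dot\psi,\qquad \chi=v-Du=r-qu .
\]
By \eqref{eq:u}, $u-\dot\psi=\cK y$. Therefore
\begin{equation}\label{eq:y}
 y=\chi+D\cK y,\qquad Q-h^\top\Sigma(h)h=\langle h,y\rangle .
\end{equation}
Let $W=u\circ\iota$ and $\tilde\chi=\chi\circ\iota$. The vector $D$ depends only on $\psi_0^h$, so $D\circ\iota=D$. By \eqref{eq:u} and \eqref{eq:reverse},
\begin{equation}\label{eq:W}
 W=h+\cK^*(DW+\tilde\chi).
\end{equation}
Substituting this expression for $h$ in \eqref{eq:y} gives
\begin{equation}\label{eq:identity}
 Q-h^\top\Sigma(h)h=\langle W,r\rangle-\langle W,qu\rangle-\langle\tilde\chi,\cK y\rangle .
\end{equation}
The vectors $W$ and $u$ have the same law. In particular, $\E W=\eta$ and $\|W-\eta\|_4=\|\Delta\|_4$. Both $\|qu\|_2$ and $\|qW\|_2$ are at most $\|q\eta\|_2+\|q\|_4\|\Delta\|_4$. Lemmas \ref{lem:fourth} and \ref{lem:errors} thus give
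\begin{equation}\label{eq:collected}
 \|qu\|_2+\|qW\|_2+\|\chi-g\|_2+\|\tilde\chi-g\|_2\le C\sqrt\kappa\,\cB^{1/2}.
\end{equation}

\emph{Step 2: the first term.} By H\"older's inequality and the same two lemmas,
\[
 \langle W,r\rangle=\eta\cdot g+\langle\eta,r-g\rangle+\langle W-\eta,r-g\rangle
 \ge\eta\cdot g-C\sqrt\kappa\,\cA .
\]

\emph{Step 3: the second term.} Let $W'=W\circ\varsigma$. Compose \eqref{eq:W} with $\varsigma$ and subtract the result from \eqref{eq:W}. Since $D\circ\varsigma=p-q$,
\[
 W-W'=\cK^*\bigl((p-q)(W-W')+2qW+\tilde\chi-\tilde\chi\circ\varsigma\bigr).
\]
The coordinates of $p-q=\sigma'(\psi^-)$ lie in $[0,1]$, and $g$ is deterministic. Hence \eqref{eq:collected} implies $\|W-W'\|_2\le C\sqrt\kappa\,\cB^{1/2}$. Since $qu$ changes sign under $\varsigma$,
\[
 |\langle W,qu\rangle|=\tfrac12|\langle W-W',qu\rangle|\le C\kappa\cB .
\]

\emph{Step 4: the third term.} Let $\bar D=\diag\sigma'(\eta)$ and $\bar y=(I-\bar DK)^{-1}g$. This deterministic vector satisfies $|\bar y|\le C\cB^{1/2}$. By \eqref{eq:y},
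\[
 y-\bar y=(\chi-g)+D\cK(y-\bar y)+(D-\sigma'(\eta))K\bar y .
\]
Lemma \ref{lem:field} gives $\E(D_i-\sigma'(\eta_i))^2\le C\kappa$ for each $i$. Together with \eqref{eq:collected}, this yields $\|y-\bar y\|_2\le C\sqrt\kappa\,\cB^{1/2}$, and then
\[
 \langle\tilde\chi,\cK y\rangle\le g\cdot K\bar y+C\sqrt\kappa\,\cB .
\]
Now $K^{-1}\succeq(1-\delta)^{-1}I$, and $0\le g_i/\eta_i\le1-\sigma'(\eta_i)$ when $\eta_i\ne0$. Consequently,
\[
 g\cdot K\bar y=g^\top(K^{-1}-\bar D)^{-1}g
 \le\sum_i\frac{(1-\delta)g_i^2}{1-(1-\delta)\sigma'(\eta_i)}\le(1-\delta)\,\eta\cdot g .
\]

\emph{Step 5: conclusion.} Inserting the three estimates in \eqref{eq:identity}, we find
\[
 Q-h^\top\Sigma(h)h\ge\delta\,\eta\cdot g-C\sqrt\kappa\,\cA .
\]
By \eqref{eq:basic}, this is at least $c\cA$ once $\kappa_\delta$ is small enough.

For the second inequality in \eqref{eq:ghs}, write $m=m(h)$ and note that $Q=\eta\cdot m-m^\top Km\le\eta\cdot m$. Split this sum according to whether $|\eta_i|\le1$. Since $\sum_{|\eta_i|\le1}\eta_i^2\le(d\cA)^{1/2}$, Lemma \ref{lem:field} gives
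\[
 Q\le(d\cA)^{1/4}(Q/\delta)^{1/2}+\cA .
\]
Thus $Q\le\delta^{-1}(d\cA)^{1/2}+2\cA$, which is the claim after decreasing $c$. Finally, \eqref{eq:ghs} at the field $th$ shows that $t^{-1}\frac d{dt}\log Z_K(th)$ is nonincreasing in $t>0$. This is the stated concavity.
\end{proof}

\subsection{The residual model}\label{subsec:negative}

We now restore $N$ by comparison with a tilt of $\pi_{K,0}$, following an idea of Koehler, Lee and Risteski \cite{KLR}. Define
\begin{equation}\label{eq:Phi}
 \Phi(h)=\min_{y\in\RR^d}\Bigl\{\log Z_K(h-N^{1/2}y)+\tfrac12|y|^2\Bigr\}.
\end{equation}
The objective is strongly convex in $y$, so the minimiser is unique and smooth in $h$. Writing $k=h-N^{1/2}y$, it satisfies $y=N^{1/2}m(k)$. Completing the square gives
\[
 Z_{K-N}(h)\,\pi_{K-N,h}(x)=e^{\Phi(h)}\,\pi_{K,k}(x)\exp\bigl(-\tfrac12|N^{1/2}(x-m(k))|^2\bigr).
\]
The last factor is at most one. By Jensen's inequality and Lemma \ref{lem:field}, its mean under $\pi_{K,k}$ is at least $e^{-M/(2\delta)}$. Hence
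\begin{equation}\label{eq:compare}
 \Phi(h)-\frac M{2\delta}\le\log Z_{K-N}(h)\le\Phi(h),\qquad
 \Var_{\pi_{K-N,h}}(f)\le e^{M/(2\delta)}\Var_{\pi_{K,k}}(f)
\end{equation}
for every $f$.

For a probability measure $\nu$ on $\X$, put $\cD_\nu(f)=\sum_i\E_\nu[\Var_\nu(f\mid x_{-i})]$. If $Y$ is any observation of $x\sim\nu$, the law of total variance gives
\begin{equation}\label{eq:concave}
 \E\,\cD_{\nu(\cdot\mid Y)}(f)\le\cD_\nu(f).
\end{equation}
The next lemma is the localisation argument of \cite{EKZ,CE}.

\begin{lemma}\label{lem:residual}
For every $h\in\RR^d$, the measure $\nu=\pi_{K-N,h}$ satisfies $\Var_\nu(f)\le C\cD_\nu(f)$ for all $f$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:compare} and Lemma \ref{lem:field} to $(sK,sN)$. For all $s\in[0,1]$ and all fields, the model with interaction $s(K-N)$ has covariance at most $C_1I$, where $C_1=e^{M/(2\delta)}/\delta$.

Let $A=K-N+MI$, so that $0\preceq A\preceq(1+M)I$. Let $\nu_s$ be the law of $x\sim\nu$ given the process $s'A^{1/2}x+B_{s'}$, $0\le s'\le s$, where $B$ is an independent Brownian motion. It is an Ising measure with interaction $(1-s)(K-N)$ and a random field. The martingale $\nu_s(f)$ has quadratic variation rate
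\[
 |A^{1/2}\Cov_{\nu_s}(x,f)|^2\le(1+M)C_1\Var_{\nu_s}(f).
\]
Hence $\Var_\nu(f)\le e^{(1+M)C_1}\E\Var_{\nu_1}(f)$. The measure $\nu_1$ is a product, so $\Var_{\nu_1}(f)\le\cD_{\nu_1}(f)$. Now use \eqref{eq:concave}.
\end{proof}

Suppose that $a\ne0$. For $t>0$ define
\[
 \omega(t)=\frac1t\frac d{dt}\Phi(ta).
\]
The function $\Phi(ta)$ is smooth and even, and its derivative $a\cdot m(k)$ is bounded. Thus $\omega$ is bounded and tends to zero at infinity.

\begin{lemma}\label{lem:omega}
The function $\omega$ is positive, and for all $t>0$,
\begin{align}
 -t\omega'(t)&\ge c\,\omega(t)\min\{1,t^2\omega(t)/d\},\label{eq:omega}\\
 \Var_{\pi_{K-N,ta}}(a\cdot x)&\le C\omega(t).\label{eq:varspike}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ and $k$ correspond to $h=ta$ in \eqref{eq:Phi}, and put $Q=k\cdot m(k)$. We have $k\ne0$, since otherwise $y=0$ and $a=0$. Hence $Q>0$. Using $sy$ as a competitor in \eqref{eq:Phi} shows that
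\[
 \Phi(sta)\le\log Z_K(sk)+\tfrac12s^2|y|^2,
\]
with equality at $s=1$. The first derivatives at $s=1$ therefore agree, and the second derivatives are ordered. This gives
\[
 t^2\omega(t)=Q+|y|^2,\qquad -t^3\omega'(t)\ge Q-k^\top\Sigma(k)k .
\]
Also $|y|^2\le M|m(k)|^2\le MQ/\delta$, so $Q\le t^2\omega(t)\le CQ$. Theorem \ref{thm:ghs} now gives \eqref{eq:omega}.

Since $ta=k+N^{1/2}y$, Theorem \ref{thm:ghs} and Lemma \ref{lem:field} also give
\[
 t^2a^\top\Sigma(k)a\le2k^\top\Sigma(k)k+2M|y|^2/\delta\le Ct^2\omega(t).
\]
Together with \eqref{eq:compare}, this proves \eqref{eq:varspike}.
\end{proof}

\subsection{A weighted Poincar\'e inequality on the half-line}\label{subsec:line}

Let $V(t)=\Phi(ta)-t^2/2$, so that $V'(t)=t(\omega(t)-1)$. Let $\varrho$ be the probability density on $(0,\infty)$ proportional to $e^V$, and set
\[
 \bar S=\int t^2\varrho(t)\,dt,\qquad\bar\tau=1+\min\{\bar S,d/\bar S\}.
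\]
The weight $1/\omega$ in the next lemma is what makes our bounds uniform in $a$.

\begin{lemma}\label{lem:line}
For every smooth bounded $F$,
\begin{equation}\label{eq:line}
 \Var_\varrho(F)\le C\bar\tau\int_0^\infty\frac{F'(t)^2}{\omega(t)}\varrho(t)\,dt .
\end{equation}
Moreover, $\int_0^1\varrho\le C\exp(-c\min\{\bar S,\bar S^2/d\})$.
\end{lemma}

\begin{proof}
The function $\omega$ is strictly decreasing. Let $t_0$ solve $\omega(t_0)=1$, with $t_0=0$ if there is no solution. Then $V$ increases on $[0,t_0]$, and is decreasing and concave on $[t_0,\infty)$. Muckenhoupt's form of Hardy's inequality \cite{Muckenhoupt}, applied on each side of $t_0$, gives \eqref{eq:line} with $4\max\{H_+,H_-\}$ in place of $C\bar\tau$, where
\[
 H_+=\sup_{t>t_0}\int_t^\infty\varrho\int_{t_0}^t\frac\omega\varrho,\qquad
 H_-=\sup_{0<t<t_0}\int_0^t\varrho\int_t^{t_0}\frac\omega\varrho ,
\]
and $H_-=0$ if $t_0=0$.

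\emph{The right side.} Define $\ell>0$ by $V(t_0+\ell)=V(t_0)-1$. Concavity gives
\begin{equation}\label{eq:decay}
 \varrho(t')\le e^{1-(t'-t)/\ell}\varrho(t),\qquad t_0\le t\le t' .
\end{equation}
Since $\omega\le1$ on this range, $H_+\le e^2\ell^2$. We also have
\begin{equation}\label{eq:Sbar}
 c(t_0+\ell)^2\le\bar S\le C(t_0+\ell)^2 .
\end{equation}
The upper bound follows from \eqref{eq:decay} and $\varrho(t_0)\le e/\ell$. For the lower bound, note that $\varrho(t')\ge\varrho(t)/e$ whenever $t\le t'\le t_0+\ell$. The interval $[0,(t_0+\ell)/2]$ therefore has mass at most $e/(1+e)$.

Next, for $t>t_0$,
\[
 -V'(t)\ge c(t-t_0)\min\{1,t^2/d\}.
\]
This is immediate if $\omega(t)\le1/2$. Otherwise \eqref{eq:omega} gives $-\omega'\ge c\min\{1/t,t/d\}$ on $[(t_0+t)/2,t]$, and we integrate over that interval. Integrating the displayed bound over $[t_0+\ell/2,t_0+\ell]$ and using \eqref{eq:Sbar}, we get $1\ge c\ell^2\min\{1,\bar S/d\}$. Since also $\ell^2\le C\bar S$, we conclude that $\ell^2\le C\bar\tau$.

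\emph{The left side.} Suppose that $t_0>0$, and put $\vartheta=\min\{1,t_0^2/d\}$. By \eqref{eq:omega}, $-(\log\omega)'\ge c\vartheta/t_0$ on $[t_0/2,t_0]$. Hence
\begin{equation}\label{eq:leftdrift}
 V'(t)\ge t\log\omega(t)\ge c\vartheta\min\{t,t_0-t\},\qquad0<t<t_0 .
\end{equation}
Let $L=\min\{t_0,\vartheta^{-1/2}\}$. Then $V'\ge c/L$ on $[L,t_0-L]$, which may be empty, and $V'\ge0$ on the rest of $[0,t_0]$. Thus $\varrho(t)\le Ce^{-c(t'-t)/L}\varrho(t')$ for $t\le t'\le t_0$. Using $\omega(s)=1+V'(s)/s$, we obtain
\[
 \int_0^t\varrho\le\min\{t,CL\}\varrho(t),\qquad
 \int_t^{t_0}\frac\omega\varrho\le\frac{CL+1/t}{\varrho(t)} .
\]
Therefore $H_-\le1+CL^2$. If $t_0\le\ell$, then $L^2\le\ell^2\le C\bar\tau$. If $t_0>\ell$, then $t_0^2$ is comparable to $\bar S$, and again $L^2\le C\bar\tau$. This proves \eqref{eq:line}.

For the last assertion we may assume that $\bar S\ge C'\sqrt d$ for a large constant $C'$, since otherwise the exponent is bounded. Then $\ell^2\le C\bar\tau$ and \eqref{eq:Sbar} imply that $t_0\ge4$ and $t_0^2\ge c\bar S$. By monotonicity, $\int_0^1\varrho\le\varrho(1)$ and $\varrho(t_0/2)\le2/t_0\le1$. Finally, \eqref{eq:leftdrift} gives $V(t_0/2)-V(1)\ge c\vartheta t_0^2$.
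\end{proof}

\subsection{Spectral gaps and mixing times}\label{subsec:mixing}

Write $\cE_P(f)=\frac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))^2$. The edge $\{x,x^{(i)}\}$ has weight $\pi(x)\pi(x^{(i)})/(\pi(x)+\pi(x^{(i)}))$ in $\cD_\pi$. Comparing weights gives
\begin{equation}\label{eq:forms}
 \cD_\pi(f)\le2d\,\cE_P(f).
\end{equation}
For $x\sim\pi$ and an independent standard Gaussian variable $\zeta$, let
\[
 U=a\cdot x+\zeta,\qquad\varphi(x)=\E[\sgn U\mid x].
\]
The function $\varphi$ is odd. The next inequality says that it accounts for the only possible slow mode.

\begin{prop}\label{prop:master}
For every $f:\X\to\RR$,
\begin{equation}\label{eq:master}
 \Var_\pi(f)\le Cd\tau\,\cE_P(f)+\pi(f\varphi)^2 .
\end{equation}
\end{prop}

\begin{proof}
If $a=0$, use Lemma \ref{lem:residual} and \eqref{eq:forms}. Otherwise we condition on $U$, as in \cite{BCR}. Given $U=t$, the law of $x$ is $\pi_{K-N,ta}$. The density of $U$ is even and proportional to $e^{-t^2/2}Z_{K-N}(ta)$. By \eqref{eq:compare}, the density of $|U|$ is within a factor $e^{M/(2\delta)}$ of $\varrho$. In particular, $\bar S$ is comparable to $\E U^2=1+S$, and $\bar\tau\le C\tau$.

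Put $F(t)=\E[f\mid U=t]$. Then $F'(t)=\Cov(f,a\cdot x\mid U=t)$, so \eqref{eq:varspike} and symmetry give
\[
 F'(t)^2\le C\omega(|t|)\Var(f\mid U=t).
\]
Apply \eqref{eq:line} to $F(t)$ and to $F(-t)$. The comparison of densities changes only the constant, and we obtain
\[
 \E\Var(F(U)\mid\sgn U)\le C\tau\,\E\Var(f\mid U).
\]
Since $\sgn U$ is a fair sign, $\Var(\E[f\mid\sgn U])=\pi(f\varphi)^2$. The law of total variance therefore yields
\[
 \Var_\pi(f)\le(1+C\tau)\,\E\Var(f\mid U)+\pi(f\varphi)^2 .
\]
By Lemma \ref{lem:residual}, \eqref{eq:concave} and \eqref{eq:forms}, $\E\Var(f\mid U)\le Cd\,\cE_P(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa_\delta$ from Theorem \ref{thm:ghs}. For the first part we may assume that $a\ne0$. Let $w=\pi(|a\cdot x|\le2)$, and let $f=\sgn(a\cdot x)$, with $\sgn0=0$. One flip changes $a\cdot x$ by at most two, so $\cE_P(f)\le w$. Also $\Var_\pi(f)\ge1-w$, and $\gap(P)\le1$ by laziness. It follows that $\gap(P)\le2w$. Since
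\[
 w\le C\,\mathbb P(|U|\le1)\le C\int_0^1\varrho,
\]
Lemma \ref{lem:line} proves \eqref{eq:slow}.

By \eqref{eq:master}, $\cE_P(f)\ge c\,\pi(f^2)/(d\tau)$ for every $f$ orthogonal to $1$ and $\varphi$. The Courant--Fischer theorem gives the bound on $\lambda_3(P)$.

The kernel $P$ is positive semidefinite and commutes with $G$, which is the orthogonal projection onto even functions. On even functions the two averaged kernels act as $P$ and $(P+I)/2$. On odd functions they act as $0$ and $P/2$. Both are therefore positive semidefinite, and
\begin{equation}\label{eq:even}
 \gap(GPG)=2\gap\bigl(\tfrac12(P+G)\bigr)
 =\min_{f\text{ even, nonconstant}}\frac{\cE_P(f)}{\Var_\pi(f)} .
\end{equation}
Even functions are orthogonal to $\varphi$, so \eqref{eq:master} proves \eqref{eq:fast}.

A $\pi$-reversible positive semidefinite kernel $T$ satisfies
\[
 \tmix(T,\varepsilon)\le\Bigl\lceil\gap(T)^{-1}\log\frac1{\varepsilon\min_x\pi(x)}\Bigr\rceil;
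\]
see \cite[Chapter 12]{LPW}. Here $\log(1/\min_x\pi(x))\le d\log2+2\sum_{i<j}|J_{ij}|$, which gives \eqref{eq:mix}. If $\nu G=\nu$, then $\nu P^n=\nu(GPG)^n$. This proves the assertion about symmetric initial laws.
\end{proof}

To justify \eqref{eq:separation}, note that $s\mapsto\log\pi_{K-N,0}(e^{s(a\cdot x)^2/2})$ is convex, vanishes at zero, and has derivative $S/2$ at $s=1$. Keep only a configuration which maximises $a\cdot x$. Its mass under $\pi_{K-N,0}$ is at least $2^{-d}e^{-(1+M)d/2}$. Hence $S\ge(\sum_i|a_i|)^2-(M+3)d$.

\subsection{Spectral hypotheses and sharpness}\label{subsec:examples}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Write $\lambda_i=\lambda_i(J)$, and let $v_1$ be a unit top eigenvector. Put $a=(\lambda_1)_+^{1/2}v_1$ and $J_0=J-aa^\top$. For $\gamma>0$, let $K$ and $N$ be the positive and negative parts of $J_0+\gamma I$. Then $J+\gamma I=aa^\top+K-N$, and
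\[
 K\preceq\bigl((\lambda_2)_++\gamma\bigr)I,\qquad
 K_{ii}\le\gamma+\sqrt{(J^2)_{ii}},\qquad
 \tr N=\sum_i(-\lambda_i-\gamma)_+ .
\]

In the third case take $\gamma=\frac12\min\{\delta,\kappa_{\delta/2}\}$. Since $(J^2)_{ii}\le\Lambda^2/d$ and $\tr N\le\gamma^{-1}\tr J^2\le\Lambda^2/\gamma$, Theorem \ref{thm:main} applies with $\delta/2$ when $d$ is large.

In the other two cases take $\gamma=\frac12\min\{\frac12,\kappa_{1/2}\}$ and $c_0=\gamma^2/2$. Then $K\preceq2\gamma I$, so $K$ is admissible with $\delta=1/2$. In the first case $N=0$.

In the second case we bound the number $n$ of eigenvalues below $-\gamma$ by the tensor-square argument of \cite[Section 4]{BHSV}. Let $\Pi$ be the corresponding spectral projection, let $s_i=\sqrt{\Pi_{ii}}$, and set $Y_{ij}=\Pi_{ij}^2/(s_is_j)$, with $0/0=0$. The Schur product theorem gives $0\preceq Y\preceq I$, and $\tr Y=n$. Since the entries of $J$ are nonnegative, Cauchy--Schwarz yields
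\[
 \gamma^2n^2\le\Bigl(\sum_{i,j}J_{ij}\Pi_{ij}\Bigr)^2
 \le\Bigl(\sum_{i,j}J_{ij}s_is_j\Bigr)\tr(JY)
 \le\Lambda n\Bigl(\Lambda+\frac{\gamma^2n}{2\Lambda}\Bigr).
\]
Thus $n\le2\Lambda^2/\gamma^2$. Every eigenvalue is at least $-\Lambda$ by the Perron--Frobenius theorem, so $\tr N\le2\Lambda^3/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We test \eqref{eq:even} with suitable even functions.

For the first example take $f=|\sum_ix_i|$, so that $\cE_P(f)\le1$. In the critical Curie--Weiss model, $d^{-3/4}\sum_ix_i$ converges in law to a density proportional to $e^{-t^4/12}$ \cite{EN}. Hence $\Var_\pi(f)\ge cd^{3/2}$.

For the second, let $d=2n$ with $n$ odd, and let $J$ consist of two diagonal blocks $(b/n)\ind\ind^\top$. The product of the signs of the two block magnetisations is even and has variance one. One flip can change it only when a block magnetisation equals $\pm1$. For $b>1$ this event has exponentially small probability.

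For the third, let $d=2n$, and let $K$ consist of $n$ diagonal blocks
\[
 \frac38\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Its eigenvalues are $0$ and $3/4$. Under $\pi_{K,0}$ the averages of the $n$ pairs are independent and symmetric, take values in $\{-1,0,1\}$, and are nonzero with probability $w=(1+e^{3/4})^{-1}<1/3$. Their Cram\'er function is
\[
 \mathcal I(t)=\frac{t^2}{2w}-\frac{1-3w}{24w^3}\,t^4+O(t^6).
\]
Choose $b$ slightly below $1/w$. Then $\mathcal I_b(t)=\mathcal I(t)-bt^2/2$ is positive on some interval $(0,t_1]$ and has a negative minimum.

Let $a=(b/(2d))^{1/2}\ind$ and $\bar x=d^{-1}\sum_ix_i$. The spike multiplies the weights by $e^{nb\bar x^2/2}$, so under $\pi$ the variable $\bar x$ has rate function $\mathcal I_b-\min\mathcal I_b$ at speed $n$. The even set $\{|\bar x|\le t_1\}$ therefore has mass tending to zero. The part of it from which one flip leads outside has relative mass $e^{-n\mathcal I_b(t_1)+o(n)}$. Its indicator is the required test function.
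\end{proof}

\begingroup
\small
\raggedright
\endgroup
\end{document}
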